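\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\He}{\mathrm{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Residualised Treatment Intensity without Polynomial Outcomes:\\ The Sharp Trade-off between Moments and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Regressing an outcome on the exogenous error of a treatment (R-OLS) recovers the average partial effect if the outcome is a polynomial of degree $M$ in the treatment and the error has Gaussian moments up to order $M+1$ \citep{schaper}. This paper removes the polynomial restriction. For outcomes with a bounded derivative of order $s$, we determine the largest possible bias up to an absolute constant for every pair $(M,s)$, and up to a factor $1+o(1)$, uniformly in $s$, as $M-s\to\infty$. Under bounded curvature it is asymptotic to $\pi/\sqrt{8M}$. The bound is zero for polynomial outcomes, so the original theorem is a special case. We also show that no estimator offers a better uniform guarantee at any sample size. This holds with the exact asymptotic constant when $s$ is even or tends to infinity, and within ten percent otherwise.

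\medskip
\noindent\textbf{Keywords:} \emph{average partial effect, residualisation, distributional moments, Stein's Lemma, worst-case bias, Gauss--Hermite quadrature}
\end{abstract}

\section{Introduction}

This paper asks how accurately a linear regression can recover the average partial effect (APE) $\theta=E[\partial_xg(X,Z)]$ in the model $Y=g(X,Z)+\varepsilon$, $X=r(Z)+\nu$, with treatment $X$ and confounders $Z$. \citet[Theorem 1]{schaper} proves that the R-OLS estimand $\beta=E[\nu Y]/E[\nu^2]$ equals $\theta$ if $g$ is a polynomial of degree $M$ in $x$ and $\nu$ has Gaussian moments up to order $M+1$. That theorem is silent about all other outcomes. Approximating $g$ uniformly by a polynomial does not help, because a small function can have a large average slope. We give the sharp statement for general outcomes.

The result connects two lines of work. The first writes regression coefficients as weighted average derivatives \citep{yitzhaki,graham,kolesar}. For Gaussian errors the weights are the right ones \citep{stein}. For other errors, the closest result is that of \citet{lal}, who bound the curvature part of the bias in an additive model by $\sup|g''|\,E|\nu|^3/E[\nu^2]$. An inequality of \citet{goldstein} gives such a bound with the factor $1/2$ when $\nu$ is independent of $Z$. These bounds do not tend to zero as more moments are matched, and they do not use higher smoothness. \citet{klyne} instead estimate the score of the treatment density, which must then be regular. \citet{jin} study how the error distribution affects sensitivity to nuisance estimates when the outcome is partially linear.

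The second line concerns quadrature, since a distribution with Gaussian moments is a positive quadrature rule for the Gaussian measure. For a fixed number $k$ of derivatives, the $N$-point Gauss--Hermite rule has error of order $N^{-k/2}$ \citep{smith,kazashi}. On bounded intervals, sharp error constants of fixed order are expressed by Bernoulli functions \citep{petras,brass}, and matched moments control the Wasserstein distance \citep{kong}. Our order of magnitude for fixed smoothness is what this work suggests. The contribution here is a sharp formula that covers all error distributions and all orders of smoothness at once, together with a matching lower bound for all estimators.

Concretely, let $\nu$ have unit variance, and let $g$ be a polynomial of degree $M$ plus a function whose $s$-th derivative in $x$ is bounded by one. Put $N=\lceil M/2\rceil$ and $j=2N-1-s$. The largest value of $|\beta-\theta|$ is infinite if $j<0$. Otherwise it is within an absolute constant factor of
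\begin{equation}\label{eq:Psi}
\Psi(M,s)=\frac{N!}{(2N-1)!}\Big(\frac{2j}{e}\Big)^{j/2}\Big(1+\frac{j}{2N}\Big)^{3/2},\qquad 0^0=1.
\end{equation}
As $j\to\infty$ it is asymptotic to $c_s\Psi(M,s)$, with an explicit constant $c_s$.

Section \ref{sec:model} gives the assumptions and the main theorem. Section \ref{sec:est} compares R-OLS with all other estimators. Section \ref{sec:weights} presents the two identities behind the proofs, and Section \ref{sec:concl} concludes. Appendix A contains the proofs.

\section{Model Assumptions and Estimand}\label{sec:model}

Let $M\ge1$ and $s\ge2$ be integers and let $G\sim N(0,1)$. Write $\cN_M$ for the set of laws of random variables $\xi$ with $E[\xi^p]=E[G^p]$ for $p=1,\dots,M+1$. Write $\cF_s$ for the set of functions $f:\mathbb R\to\mathbb R$ whose derivative of order $s-1$ is $1$-Lipschitz.

\subsection{Assumptions}

\begin{assumption}[Data Generating Process]\label{a:dgp}
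The vectors $(Y_i,X_i,Z_i)$ are i.i.d.\ and satisfy
\begin{gather*}
Y_i=g(X_i,Z_i)+\varepsilon_i,\qquad X_i=r(Z_i)+\nu_i,\\
g(x,z)=\sum_{m=0}^Mx^mg_m(z)+\rho(z)f(x,z),
\end{gather*}
for measurable functions with $\rho\ge0$ and $f(\cdot,z)\in\cF_s$. Moreover $E[\varepsilon_i\mid X_i,Z_i]=0$, $E|\nu_iY_i|<\infty$ and $E|\partial_xg(X_i,Z_i)|<\infty$.
\end{assumption}

The polynomial part may be absent. Any outcome function with $\sup_x|\partial_x^sg(x,z)|\le\rho(z)$ for a positive function $\rho$ is therefore covered. No smoothness in $z$ is required.

\begin{assumption}[Distributional Moments of the Error]\label{a:mom}
For some $\sigma>0$, the conditional law of $\nu_i/\sigma$ given $Z_i$ belongs to $\cN_M$ almost surely.
\end{assumption}

When $\nu_i$ is independent of $Z_i$, this is Assumption 2 of \citet{schaper}. The conditional version appears in Remark 1 of that paper.

\subsection{Estimand}

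The error in Stein's identity and its worst case are
\[
\Lambda(f)=E[\xi f(\xi)-f'(\xi)],\qquad B(M,s)=\sup|\Lambda(f)|.
\]
The supremum runs over the laws in $\cN_M$ and the $f\in\cF_s$ for which the expectation exists. Define also the periodic Bernoulli functions and the constants
\[
b_k(x)=\sum_{p\in\mathbb Z\setminus\{0\}}\frac{e^{ipx}}{(-ip)^k},\qquad c_s=\frac1{2\pi}\int_0^{2\pi}|b_{s-1}(x)|\,dx.
\]
Thus $c_2=\pi/2$ and $c_3=2\sqrt3\pi^2/27$. Separating the terms $p=\pm1$ shows that
\begin{equation}\label{eq:cs}
|c_s-4/\pi|\le\frac4\pi\sum_{p\ge2}p^{1-s}\longrightarrow0\qquad(s\to\infty).
\end{equation}
Throughout, $N=\lceil M/2\rceil$, $j=2N-1-s$, and $\Psi$ is given by \eqref{eq:Psi}.

\begin{theorem}[R-OLS with general outcomes]\label{thm:main}
Under Assumptions \ref{a:dgp} and \ref{a:mom}, and with the convention $\infty\cdot0=0$,
\begin{equation}\label{eq:main}
\left|\frac{E[\nu_iY_i]}{E[\nu_i^2]}-E[\partial_xg(X_i,Z_i)]\right|\le B(M,s)\,\sigma^{s-1}E[\rho(Z_i)].
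\end{equation}
No smaller constant is valid, even for errors that are independent of $Z_i$ and have a smooth positive density. The constant has the following size.
\begin{enumerate}
\item[(a)] If $j<0$, then $B(M,s)=\infty$.
\item[(b)] There is an absolute constant $C$ such that $\Psi(M,s)/C\le B(M,s)\le C\,\Psi(M,s)$ whenever $j\ge0$. For $j=0$ the upper bound holds with $C=6$.
\item[(c)] As $M-s\to\infty$, uniformly in $s\ge2$,
\[
B(M,s)=(1+o(1))\,c_s\,\Psi(M,s).
\]
In particular, $B(M,s)\sim c_s(2M)^{-(s-1)/2}$ for fixed $s$.
\end{enumerate}
\end{theorem}

Setting $\rho=0$ gives Theorem 1 of \citet{schaper}. Inequality \eqref{eq:main} follows by conditioning on $Z_i$, so the substance lies in (a)--(c). The proof shows that the least favourable errors are, asymptotically, smoothed versions of the $N$-point Gauss--Hermite law.

\begin{remark}[Bounded slopes are not enough]
The restriction $s\ge2$ is necessary. Every $\cN_M$ contains a finitely supported law, for instance a Gauss--Hermite law with enough nodes. There are uniformly small functions $f$ with $|f'|\le1$ that vanish at its atoms and have slope one there. For these, $\beta=0$ and $\theta=1$, however large $M$ is.
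\end{remark}

\subsection{Example: from $M=2$ to $M=9$}

Let $\sigma=1$ and $g(x,z)=g_0(z)+g_1(z)\sin(x+g_2(z))$. This outcome is not a polynomial, but Assumption \ref{a:dgp} holds for every $s$ with $\rho=|g_1|$. Taking $s=M$ in part (b) bounds $|\beta-\theta|/E|g_1(Z_i)|$ by $2$, $3/10$, $1/35$ and $1/504$ for $M=3,5,7$ and $9$.

The case $M=2$ behaves differently. Zero skewness makes R-OLS exact for quadratic outcomes, yet $B(2,s)=\infty$ for all $s\ge2$. Arbitrarily small smooth departures from a quadratic can therefore produce arbitrarily large bias. Matching the fourth moment is the first condition in the hierarchy that rules this out.

\section{Estimation}\label{sec:est}

Suppose that $\nu_i$ is observed, and let $\hat\beta=\sum_{i\le n}\nu_iY_i/\sum_{i\le n}\nu_i^2$. By the law of large numbers, $\hat\beta\to\beta$ in probability, uniformly over any family of models in which $\nu_i^2$ and $\nu_iY_i$ are uniformly integrable and $\sigma$ is fixed. Hence \eqref{eq:main} bounds the error of R-OLS up to a uniformly vanishing term.

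One might hope to do better with a nonlinear estimator, or with knowledge of the whole error distribution. The next result rules this out. It involves the Favard constants
\[
\underline c_s=\frac4\pi\sum_{l\ge0}\frac{(-1)^{ls}}{(2l+1)^s}.
\]

\begin{theorem}[Optimality of R-OLS]\label{thm:opt}
For $j\ge1$ there are a number $B_*(M,s)$ and a function $f\in\cF_s$ with the following properties.
\begin{enumerate}
\item[(a)] Consider the two models $X_i=\nu_i$, $Y_i=\pm f(X_i)+\varepsilon_i$, with $\varepsilon_i\sim N(0,1)$ independent of $\nu_i$. For every $n$ and $\eta>0$ there is a law of $\nu_i$ in $\cN_M$, with a smooth positive density, such that every estimator $\hat\theta$ based on $n$ observations satisfies
\[
\Pr\big(|\hat\theta-\theta|\ge B_*(M,s)-\eta\big)\ge\tfrac12-\eta
\]
in at least one of the two models.
\item[(b)] As $M-s\to\infty$, uniformly in $s\ge2$,
\[
B_*(M,s)\ge\big(\underline c_s/c_s-o(1)\big)B(M,s).
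\]
The ratio $\underline c_s/c_s$ equals one for even $s$, exceeds $0.9$ for odd $s$, and tends to one as $s\to\infty$.
\end{enumerate}
\end{theorem}

For this fixed $f$, the uniform integrability above holds over all of $\cN_M$, because $xf(x)=O(|x|^{2N-1})$. The upper and lower bounds thus apply to the same family of models. The theorem concerns uniform guarantees. It does not preclude consistent estimation under one fixed regular density.

\section{Weights and Diagnostics}\label{sec:weights}

Let $\He_p$ be the monic Hermite polynomials for $N(0,1)$. Put $P=\He_N$ and $L=P'/P$, and let $x_1<\dots<x_N$ be the zeros of $P$. The Gauss--Hermite law $\gamma_N$ is the probability law on these zeros that has Gaussian moments up to order $2N-1$. We call a law \emph{admissible} if it is $\gamma_N$ or belongs to $\cN_M$.

The first identity is Peano's representation, which writes the bias as a weighted integral of the $s$-th derivative.

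\begin{lemma}[Bias weights]\label{lem:peano}
Let $j\ge0$ and let $\xi$ have an admissible law. Define
\[
\kappa(u)=E\left[\frac{\xi(\xi-u)_+^{s-1}}{(s-1)!}-\frac{(\xi-u)_+^{s-2}}{(s-2)!}\right],\qquad x_+^0=1\{x>0\}.
\]
Then $\Lambda(f)=\int\kappa f^{(s)}$ whenever $f^{(s-1)}$ is Lipschitz, and $\sup_{f\in\cF_s}|\Lambda(f)|=\|\kappa\|_1$. For $R\ge0$,
\[
\int_{|u|>R}|\kappa|\le E\big[(|\xi|^{s+1}+|\xi|^{s-1})1\{|\xi|>R\}\big].
\]
\end{lemma}

A researcher who knows the error distribution can therefore replace $B(M,s)$ by $\|\kappa\|_1$. To maximise this norm over all laws, we evaluate $\Lambda$ at the functions $x\mapsto1/(z-x)$ and $x\mapsto e^{-itx}$. Call the results $T(z)$ and $\lambda(t)$, where $\im z>0$ and $t\in\mathbb R$.

\begin{lemma}[Factorisation of the bias]\label{lem:factor}
For every admissible law, $T(z)=-N!\,m(z)/P(z)^2$. For $\gamma_N$ we have $m=1$. For a law in $\cN_M$,
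\[
m=1-\frac{z-2L}{F}+\frac{F'}{F^2},
\]
where $F$ is analytic in the upper half-plane and $\im F\ge\im(z-L)>0$.
\end{lemma}

The function $F$ comes from the classical continued fraction and Weyl disc of the moment problem \citep{akhiezer}. The error distribution enters only through $m$, and the constraint on $F$ forces $|m|\le1+o(1)$ in the region that matters for large $s$. This is why $\gamma_N$ is asymptotically least favourable. Lemma \ref{lem:large} shows that its weights then form a wave of frequency close to $\sqrt{2(M-s)}$ under a Gaussian envelope. Outcomes that oscillate at this frequency cause the largest bias.

\section{Conclusion}\label{sec:concl}

R-OLS remains accurate for outcomes that are not polynomials, and formula \eqref{eq:Psi} gives the exchange rate between Gaussian moments and smoothness. No estimator can asymptotically improve on this guarantee, apart from a gap of less than ten percent that we leave open for fixed odd $s$. We have not computed the absolute constant in Theorem \ref{thm:main}(b) or a rate of convergence in (c). The error from estimating $r$ is a separate matter and is not treated here.

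\section*{Appendix A. Proofs}

We write $\omega=2\sqrt N$, $z=u+iy$ with $y>0$, $\hat f(t)=\int f(u)e^{-itu}du$, and $\varphi$ for the standard normal density. Constants $C,c>0$ may change from line to line and never depend on $N$ or on the admissible law. We use the standard identities
\begin{gather*}
\He_{p+1}=x\He_p-p\He_{p-1},\qquad \He_p'=p\He_{p-1},\qquad E[\He_p(G)\He_q(G)]=p!\,1\{p=q\},\\
P''-xP'+NP=0,\qquad x_i=-x_{N+1-i},\qquad \textstyle\sum_ix_i^2=N(N-1).
\end{gather*}
The differential equation gives
\begin{equation}\label{eq:ric}
L'+L^2-zL+N=0.
\end{equation}
The functional $\Lambda$ annihilates polynomials of degree at most $M$ for laws in $\cN_M$, and of degree at most $2N-2$ for $\gamma_N$. Note that $2N\le M+1\le2N+1$.

\subsection*{A.1 The two identities}

\begin{proof}[Proof of Lemma \ref{lem:peano}]
Let $k(x,u)=[(x-u)_+^{s-1}-1\{u<0\}(x-u)^{s-1}]/(s-1)!$. By Taylor's formula, $f(x)$ equals $\int k(x,u)f^{(s)}(u)du$ plus a polynomial of degree less than $s$. The kernel vanishes unless $u$ lies between $0$ and $x$. It satisfies $\int|k|\,du=|x|^s/s!$ and $\int|\partial_xk|\,du=|x|^{s-1}/(s-1)!$. As $s+1\le2N$, Fubini's theorem applies. Finally $\Lambda(k(\cdot,u))=\kappa(u)$, and all the claims follow.
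\end{proof}

In particular,
\begin{equation}\label{eq:transforms}
\lambda(t)=(-it)^s\hat\kappa(t),\qquad T(z)=s!\int\frac{\kappa(v)\,dv}{(z-v)^{s+1}}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
For $\gamma_N$, the function $P^2T$ is a polynomial, and $T(z)=\sum_p\Lambda(x^p)z^{-p-1}$ near infinity. The first nonzero coefficient is $\Lambda(x^{2N-1})=E[P(\xi)^2]-E[P(G)^2]=-N!$. Hence $P^2T=-N!$.

Now take a law in $\cN_M$. Under it, the polynomials $\He_p/\sqrt{p!}$ with $p\le N$ are orthonormal. Put $I_p=E[\He_p(\xi)/(z-\xi)]$. By orthogonality, $\He_p(z)I_p=E[\He_p(\xi)^2/(z-\xi)]$. This has negative imaginary part, so $I_p\ne0$. The Hermite recurrence gives
\begin{equation}\label{eq:rec}
zI_p-1\{p=0\}=I_{p+1}+pI_{p-1},\qquad0\le p<N.
\end{equation}
Multiply by $\bar I_p/p!$, sum, and take imaginary parts. Using Bessel's inequality $\sum_{p\le N}|I_p|^2/p!\le E|z-\xi|^{-2}=-\im I_0/y$, we get
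\[
\frac{\im(I_N\bar I_{N-1})}{(N-1)!}=y\sum_{p<N}\frac{|I_p|^2}{p!}+\im I_0\le-\frac{y|I_N|^2}{N!}.
\]
Thus $\zeta=NI_{N-1}/I_N$ satisfies $\im\zeta\ge y$. Set $F=\zeta-L$. Since $L=\sum_i(z-x_i)^{-1}$ has negative imaginary part, $F$ has the stated properties. Induction in \eqref{eq:rec} gives $\He_NI_{N-1}-\He_{N-1}I_N=(N-1)!$, which says that $PF=N!/I_N$.

Let $S_0=I_0$, $S_p=I_p/(pI_{p-1})$ and $T_p=S_p'+zS_p-1-pS_p^2$, so that $T_0=T$. By \eqref{eq:rec}, $1/S_p=z-(p+1)S_{p+1}$. Therefore
\[
\frac{T_p}{S_p^2}=-\Big(\frac1{S_p}\Big)'+\frac1{S_p}\Big(z-\frac1{S_p}\Big)-p=(p+1)T_{p+1}.
\]
Iterate, and use $S_N=1/\zeta$ and $S_0\cdots S_N=I_N/N!=1/(PF)$. This gives
\[
T=-N!\,\frac{\zeta'+\zeta^2-z\zeta+N}{P^2F^2}.
\]
Subtracting \eqref{eq:ric} turns the numerator into $F'+F(F+2L-z)$.
\end{proof}

\begin{lemma}[Gauss--Hermite as a limit]\label{lem:limit}
There are laws $\pi_\epsilon\in\cN_M$, with smooth positive densities and all moments finite, that converge weakly to $\gamma_N$ as $\epsilon\downarrow0$. Expectations of continuous functions of order $O(|x|^{2N-1})$ converge as well, whereas $\int|x|^{2N+1}d\pi_\epsilon\to\infty$.
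\end{lemma}

\begin{proof}
Take the spectral measure of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1},\sqrt{N/\epsilon}$. It is symmetric, has Gaussian moments up to order $2N-1$, and gives $P^2$ the mean $N!/\epsilon$. Mix it with $\gamma_N$, using weights $\epsilon$ and $1-\epsilon$. The mixture is symmetric and gives $P^2$ the mean $N!$, so it has Gaussian moments up to order $2N+1$. Passing from $\xi$ to $\sqrt{1-\epsilon^2}\,\xi+\epsilon G$, with $G$ independent, preserves these moments and defines $\pi_\epsilon$.

The moment of order $2N$ is constant, which gives the required uniform integrability. If $\int|x|^{2N+1}d\pi_\epsilon$ were bounded along a sequence $\epsilon\to0$, then $N!=\int P^2d\pi_\epsilon$ would tend to $\int P^2d\gamma_N=0$.
\end{proof}

Consequently, $B(M,s)$ is at least the value of $\|\kappa\|_1$ for $\gamma_N$ whenever $j\ge1$.

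\subsection*{A.2 Bounds in the upper half-plane}

Let $a=a(z)$ solve $\sqrt N(a+1/a)=z$ with $|a|<1$. Then $\im a<0$. Define
\begin{gather*}
H(z)=N!\,N^{-N}a^{2N}e^{-Na^2},\qquad h(y)=|H(iy)|,\qquad\tau(y)=\sqrt{y^2+4N}-y,\\
R_y=\sqrt{N+y^2},\qquad e_y=\frac1{y\sqrt N},\qquad\Omega=\{z:|u|\le R_y\}.
\end{gather*}
Define the analytic function $\mu$ by $T=-H(1-a^2)\mu$. Direct calculation gives
\begin{equation}\label{eq:H}
\frac{H'}H=-\omega a,\qquad\sqrt Na'=\frac{-a^2}{1-a^2},\qquad a(iy)=-\frac{i\tau(y)}\omega,\qquad\frac{h'}h=-\tau,
\end{equation}
and $H(iy)=(-1)^Nh(y)$. Part (ii) below is the formula of \citet{pr}, with an error bound suited to our purpose.

\begin{lemma}[Uniform bounds]\label{lem:bounds}
For $N\ge4$ and every admissible law:
\begin{enumerate}
\item[(i)] $h(y)e^{-u^2/2}\le|H(z)|\le h(y)\big(1+u^2/(3R_y^2)\big)^{-N}$.
\item[(ii)] In $\Omega$ we have $1\le|1-a^2|\le2$ and $N!/P^2=H(1-a^2)e^\delta$ with $|\delta|\le24e_y$. In particular $\mu=e^\delta$ for $\gamma_N$. Outside $\Omega$ we have $|P^2H/N!|^{\pm1}\le C(u/y)^2$.
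\item[(iii)] If $z\in\Omega$ and $e_y\le1/4$, then $|\mu|\le\exp(4|u|/R_y+36e_y)$. Moreover $|T/H|\le C(1+e_y)^4$ in $\Omega$, and $|T/H|\le C(u/y)^4$ outside $\Omega$.
\item[(iv)] $|T(z)|\le C(1+e_y)^4h(y)\big(1+u^2/(3R_y^2)\big)^{-N/2}$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:H}, $\partial_u\log|H|=-2u/(1+|a|^{-2})$. Also $2\le1+|a|^{-2}\le3+|z|^2/N$. Integrate in $u$.

(ii) Put $L_0=\sqrt Na$ and $L_1=\sqrt N/a$. Equation \eqref{eq:ric} becomes $L-L_0=L'/(L_1-L)$. We have $|L'|\le\sum_i|z-x_i|^{-2}=|\im L|/y$ and $\im L_1>0$. With Cauchy's estimate, this gives
\begin{equation}\label{eq:L}
|L-L_0|\le1/y,\qquad|L'-L_0'|\le4/y^2
\end{equation}
in the whole half-plane.

Write $a=|a|e^{-i\vartheta}$. Then $u^2=\cos^2\vartheta\,(4N+y^2/\sin^2\vartheta)$, so $\sin^2\vartheta\ge1/2$ in $\Omega$. Hence, in $\Omega$, we have $\re a^2\le0$, $|L_0'|\le1$ and $\im L_1\ge\max(\sqrt{N/2},y)\ge R_y/2$. The function $\delta=\log[N!/(P^2H(1-a^2))]$ tends to zero as $y\to\infty$, and
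\[
-\frac{\delta'}2=L-L_0-\frac{L_0'}{L_1-L_0}=\frac{L'-L_0'}{L_1-L}+\frac{L_0'(L-L_0)}{(L_1-L)(L_1-L_0)}.
\]
In $\Omega$ the right side has modulus at most $12/(y^2\sqrt N)$. Integrating upwards proves the first claim. By \eqref{eq:L}, we have $\big|\partial_y\log|P^2H|\big|\le2/y$ everywhere. For $z\notin\Omega$, integrate this inequality from the point $u+i|u|\in\Omega$.

(iii) Let $d=\im(z-L)$. Then $0\le\im(z-2L)\le2d\le2\im F$, so $|1-i\im(z-2L)/F|\le1$. The Schwarz--Pick inequality gives $|F'|\le\im F/y$. Since $\re L_0$ lies between $0$ and $u/2$, \eqref{eq:L} gives $|\re(z-2L)|\le|u|+2/y$. By Lemma \ref{lem:factor}, every admissible law therefore satisfies
\[
|m|\le1+\frac{|u|+3/y}{d}.
\]
If $z\in\Omega$ and $e_y\le1/4$, then $d\ge\im L_1-1/y\ge R_y/4$. With (ii), this proves the bound on $\mu=me^\delta$.

If $z\in\Omega$ and $y<y_1=4/\sqrt N$, compare $z$ with $u+iy_1\in\Omega$. The ratio $d/y=1+\sum_i|z-x_i|^{-2}$ decreases in $y$. So $d\ge(y/y_1)R_{y_1}/4$ and $|m|\le C(y_1/y)^2$. Vertical integration as in (ii) gives $|N!/(P^2H)|\le C(y_1/y)^2$.

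Outside $\Omega$, the inequality $d\ge y$ gives $|m|\le5(u/y)^2$, and (ii) applies.

(iv) In $\Omega$, combine (i) and (iii). Outside $\Omega$, let $x=|u|/R_y>1$, so that $|u|/y\le xN(1+e_y)$. It remains to note that $N^4x^4(1+x^2/3)^{-N/2}\le9N^4(4/3)^{2-N/2}\le C$.
\end{proof}

We have $T(z)=-i\int_0^\infty e^{itz}\lambda(t)dt$. By (iv), Fourier inversion yields
\begin{equation}\label{eq:inv}
\lambda(t)=\frac i{2\pi}\int_{\im z=y}T(z)e^{-itz}dz,\qquad t,y>0.
\end{equation}

\subsection*{A.3 Fixed smoothness}

The next lemma belongs to the theory of the Bohr--Favard inequality; see \citet{hormander} and \citet{littmann} for results and constructions of this kind. We include a direct proof.

\begin{lemma}[A convolution kernel]\label{lem:D}
For $k=s-1$ there is $D\in L^1(\mathbb R)$ with $\hat D(t)=(-it)^{-k}$ for $|t|\ge1$, $\hat D(0)=0$ and $\|D\|_1=c_s$. For odd $k$, the function $b_k$ has the sign of $\sin x$ or of $-\sin x$.
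\end{lemma}

\begin{proof}
For even $k$, choose a zero $\alpha\in(0,2\pi)$ of $b_k$. Set
\[
D(x)=\frac{\pm1}{\pi(k-1)!}\int_0^\infty\frac{y^k}{x^2+y^2}\,w(x,y)\,dy,\qquad
w=\begin{cases}\dfrac{\sin x}{\sinh y},&k\text{ odd},\\[2ex]\dfrac{\cos x-\cos\alpha}{\cosh y-\cos\alpha},&k\text{ even}.\end{cases}
\]
The integrand is integrable in $(x,y)$. For $k=1$ this follows from $\int|\sin x|/(x^2+y^2)\,dx\le C(1+|\log y|)$.

The Fourier transform of $y/(x^2+y^2)$ is $\pi e^{-y|t|}$. For $|t|\ge1$, the transform of $yw/(x^2+y^2)$ is therefore $-i\pi\sgn(t)e^{-y|t|}$ in the odd case and $\pi e^{-y|t|}$ in the even case. Integrating in $y$ and choosing the sign gives $\hat D(t)=(-it)^{-k}$.

Comparing Fourier coefficients, $2\pi\sum_lD(x+2\pi l)=\hat D(0)+b_k(x)$. For odd $k$, $D$ is odd and $\hat D(0)=0$. For even $k$, $D$ is continuous and $O(x^{-2})$, so the identity holds at $x=\alpha$ and again gives $\hat D(0)=0$. The sign of $D$ is $2\pi$-periodic, so the sum has no cancellation. This proves the remaining claims.
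\end{proof}

\begin{lemma}[Fixed $s$]\label{lem:fixed}
For fixed $s$, $B(M,s)\sim c_s\omega^{1-s}$ as $M\to\infty$.
\end{lemma}

\begin{proof}
Let $k=s-1$. Constants in this proof may depend on $s$.

\emph{Upper bound.} Fix $\eta\in(0,1)$ and let $\omega_1=(1-\eta)\omega$. Since $\tau(y)\ge\omega-y$ and $h(0+)=N!(e/N)^N\le C\sqrt N$, we have $h(y)\le C\sqrt Ne^{-\omega y+y^2/2}$. Apply \eqref{eq:inv} and Lemma \ref{lem:bounds}(iv) with $y=\eta\sqrt N$. For large $N$ and $|t|\le\omega_1$,
\[
|\lambda(t)|\le C\sqrt Ne^{-3\eta^2N/2}\le e^{-\eta^2N}.
\]
Lemma \ref{lem:peano} also gives $|\hat\kappa|\le C$. Hence
\[
\int_{-\omega_1}^{\omega_1}|\hat\kappa|\le\int\min\big(C,e^{-\eta^2N}|t|^{-s}\big)dt\le Ce^{-\eta^2N/s}.
\]

Let $\Pi$ be the law of $\xi$, and let $p^*(u)=E[\xi1\{\xi>u\}]$ be its zero-bias density \citep{reinert}. This probability density has total variation $E|\xi|\le1$, and Fubini's theorem gives $E[\xi f(\xi)]=\int f'p^*$ for Lipschitz $f$. Thus $\hat\kappa=(-it)^{-k}(\hat p^*-\hat\Pi)$.

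Put $D_1(x)=\omega_1^{1-k}D(\omega_1x)$. The transform of $\kappa-D_1*(p^*-\Pi)$ is $\hat\kappa\,(1-(-it)^k\hat D_1)$. It vanishes for $|t|\ge\omega_1$ and is bounded by $(1+c_s)|\hat\kappa|$ elsewhere. Therefore $\|\kappa-D_1*(p^*-\Pi)\|_\infty\le Ce^{-\eta^2N/s}$. Next, $\|D_1*\Pi\|_1\le c_s\omega_1^{-k}$. Because $\int D=0$,
\[
\|D_1*p^*\|_1\le\omega_1^{-k}\int|D(x)|\min(2,|x|/\omega_1)\,dx=o(\omega^{-k}).
\]
These estimates control $\kappa$ on $[-N^s,N^s]$. Its integral outside this interval is $O(N^{-s})$, by Lemma \ref{lem:peano} and the bound $E|\xi|^{s+2}\le C$. So $\|\kappa\|_1\le(c_s+o(1))\omega_1^{-k}$ uniformly over $\cN_M$. Let $\eta\downarrow0$.

\emph{Lower bound.} The function $e^{-x^2/4}P$ solves $w''+(N+\frac12-\frac{x^2}4)w=0$. By Sturm's comparison theorem, consecutive zeros in a fixed interval $[-R,R]$ are $2\pi/\omega+O_R(N^{-3/2})$ apart. Summing $O_R(\sqrt N)$ gaps and using symmetry gives
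\begin{equation}\label{eq:lattice}
\operatorname{dist}(\omega x_i-\alpha_N,2\pi\mathbb Z)=O_R(N^{-1/2})\quad\text{for }|x_i|\le R,
\end{equation}
where $\alpha_N=0$ for odd $N$ and $\alpha_N=\pi$ for even $N$.

Let $v=\sgn b_k$, with mean $\bar v$ over a period, and let $\psi$ be $2\pi$-periodic with $\psi^{(s)}=v-\bar v$. By Parseval's identity, $\psi'(0)=(2\pi)^{-1}\int_0^{2\pi}vb_k=c_s$. The function
\[
f(x)=\omega^{-s}\psi(\omega x-\alpha_N)+\bar vx^s/s!
\]
lies in $\cF_s$. For large $N$, $\Lambda$ annihilates its second term. Under $\gamma_N$, \eqref{eq:lattice} and Chebyshev's inequality give $\Lambda(f)=O(\omega^{-s})-\omega^{-k}(\psi'(0)+o(1))$. Lemma \ref{lem:limit} completes the proof.
\end{proof}

\subsection*{A.4 Growing smoothness}

Set $t_0=\sqrt{4N-2s}=\sqrt{2j+2}$ and $y_0=s/t_0$. Since $\tau^2+2y\tau=4N$, we have $\tau(y_0)=t_0$. Define
\[
\Gamma_0=N!\Big(\frac e{2N}\Big)^{2N}\sqrt{\frac N\pi},\qquad\Gamma=\Gamma_0\Big(\frac{2j}e\Big)^{j/2}.
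\]
By Stirling's formula, $\Gamma_0\sim N!/(2N-1)!$ and $\Psi\sim\Gamma\,(1+j/(2N))^{3/2}$.

\begin{lemma}[Growing $s$]\label{lem:large}
Consider any sequence of pairs $(M,s)$ and admissible laws with $s\to\infty$.
\begin{enumerate}
\item[(i)] If $j\to\infty$, then $\|\kappa\|_1\le(4/\pi+o(1))\Psi$. For $\gamma_N$ there are phases $\alpha=\alpha(M,s)$ such that
\begin{equation}\label{eq:profile}
\int\big|\kappa(u)/\Psi-2\varphi(u)\cos(t_0u+\alpha)\big|\,du\to0,
\end{equation}
and hence $\|\kappa\|_1\sim(4/\pi)\Psi$.
\item[(ii)] If $j\ge1$ is fixed, then $\|\kappa\|_1=O(\Psi)$.
\end{enumerate}
Moreover, $|\lambda(1)|\sim e^{-1/4}\Gamma_0$ for $\gamma_N$ as $N\to\infty$.
\end{lemma}

\begin{proof}
We first record an elementary inequality. If $A$ is absolutely continuous with $A,A'\in L^1$, and $t>0$, then
\begin{equation}\label{eq:osc}
\Big|\|\re A\|_1-\frac2\pi\|A\|_1\Big|\le\frac{\pi+2}t\|A'-itA\|_1.
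\end{equation}
To see this, cut the line into intervals of length $\pi/t$. On each of them, replace $e^{-itu}A(u)$ by its value at the left endpoint, and use that $|\cos|$ has mean $2/\pi$.

By passing to subsequences, it suffices to treat two cases.

\medskip\noindent\emph{Case 1: $s/N\to0$.} For $p\in\{s-1,s\}$ put
\[
A_p(u)=\frac1{(p-1)!}\int_0^\infty y^{p-1}T(u+iy)\,dy.
\]
We have $T=O(y^{-2})$ and $T'=O(y^{-3})$ near $y=0$. By \eqref{eq:transforms}, both are $O(y^{-s-1})$ at infinity. So the integrals converge, and integration by parts gives $A_s'=iA_{s-1}$. Also by \eqref{eq:transforms},
\[
\int\frac{\kappa(v)\,dv}{u+i\epsilon-v}=\frac{i^s}{(s-1)!}\int_\epsilon^\infty(y-\epsilon)^{s-1}T(u+iy)\,dy.
\]
Letting $\epsilon\downarrow0$ shows that $\kappa=-\pi^{-1}\im(i^sA_s)$ almost everywhere.

Substitute $y=y_0e^{b/\sqrt s}$ and let $\Phi(b)=\log(y^sh(y))$. Then
\[
\Phi'=\frac{s-y\tau(y)}{\sqrt s},\qquad\Phi''=-\frac{y\,\tau(y)^2}{s(\tau(y)+y)}.
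\]
Thus $\Phi$ is concave, $\Phi'(0)=0$, and $\Phi''\to-1$ locally uniformly. The probability density $W\propto e^\Phi$ therefore tends to $\varphi$ and is eventually bounded by $Ce^{-|b|/4}$. With Stirling's formula, the same facts give
\[
I:=\int_0^\infty\frac{y^{s-1}h(y)}{(s-1)!}dy\sim\frac{h(y_0)e^s}{t_0^s}=\Gamma_0\sqrt{\frac\pi N}\,t_0^{j+1}e^{-t_0^2/4}\sim2\sqrt\pi\,\Gamma\sim\sqrt{\frac\pi2}\,\Psi.
\]
In this notation,
\begin{align*}
A_s(u)&=I\int\frac{T(u+iy)}{h(y)}W(b)\,db,\\
A_{s-1}(u)-t_0A_s(u)&=It_0\int\Big(\frac{s-1}se^{-b/\sqrt s}-1\Big)\frac{T(u+iy)}{h(y)}W(b)\,db.
\end{align*}
Eventually $s/(2\sqrt N)\le y_0\le\sqrt N$. Lemma \ref{lem:bounds}(iv) then gives $|T|/h\le Ce^{6|b|/\sqrt s}/(1+u^2)$. Both integrands are thus dominated by $Ce^{-|b|/8}/(1+u^2)$.

Fix $(u,b)$. Then $a\to-i$, $\sqrt Na'\to1/2$, $e_y\to0$ and $|\tau(y)-t_0|\le|y-y_0|\to0$. By \eqref{eq:H},
\[
\frac{T(u+iy)}{h(y)}=2(-1)^{N+1}e^{it_0u-u^2/2}\,\mu(u+iy)\,(1+o(1)).
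\]
Lemma \ref{lem:bounds} gives $\limsup|\mu|\le1$, and $\mu\to1$ for $\gamma_N$. Dominated convergence in $(u,b)$ now yields
\[
\|A_s\|_1\le(2\pi+o(1))\Psi,\qquad\|A_s'-it_0A_s\|_1=o(t_0\Psi).
\]
By \eqref{eq:osc}, $\|\kappa\|_1\le(4/\pi+o(1))\Psi$. For $\gamma_N$, the same argument shows that $A_s/\Psi-2\pi(-1)^{N+1}\varphi(u)e^{it_0u}\to0$ in $L^1$. This is \eqref{eq:profile}.

\medskip\noindent\emph{Case 2: $s\ge\eta N$ for some $\eta>0$.} Fix $q_1<1$ with $q_1\ge1-\eta/8$ and $q_1^{-2}\le e^{\eta^2/32}$, and put $t_1=q_1\omega$. Constants may now depend on $\eta$.

\emph{Step 1: frequencies below $t_1$.} For $0<t\le t_1$ and $q=t/\omega$, use the contour
\[
z=i\Big(\frac{2Nw}t-\frac t{2w}\Big),\qquad w=1-iv,\quad v\in\mathbb R,
\]
on which $a=-iq/w$. It lies in the strip $(1-q^2)2N/t\le y\le2N/t$, so Lemma \ref{lem:bounds}(iv) allows us to move \eqref{eq:inv} onto it. Substituting $T=-H(1-a^2)\mu$ and $dz=(2N/t)(1+q^2/w^2)dv$ gives the exact formula
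\begin{gather}
\lambda(t)=i(-1)^{N+1}\Gamma_0\,t^{2N-1}e^{-t^2/4}\,U(t),\label{eq:U}\\
U(t)=\sqrt{\frac N\pi}\int w^{-2N}e^{-2iNv-Nq^2v^2/w^2}\Big(1+\frac{q^2}{w^2}\Big)^2\mu(z)\,dv.\notag
\end{gather}

On the contour, $y\ge c\sqrt N$, $|u|\le C|v|y$ and $t|\partial z/\partial t|\le C(1+|v|)y$. On the disc of radius $y/2$ about $z$ we have $|a|\le1-c$, because $\sqrt N(|a|^{-1}-|a|)$ is at least the imaginary part of the point. Lemma \ref{lem:bounds}(iii) and Cauchy's estimate therefore give $|\mu(z)|+y|\mu'(z)|\le C(1+|v|)^4$. Since $|v^2/w^2|\le\log(1+v^2)$,
\[
\big|w^{-2N}e^{-Nq^2v^2/w^2}\big|\le(1+v^2)^{-(1-q_1^2)N}.
\]
Put $v=x/\sqrt N$. For large $N$, the integrand and its image under $t\partial_t$ are bounded by $C(1+|x|)^6(1+x^2/N)^{-cN}\le C/(1+x^2)$. For fixed $x$, the integrand equals $e^{-(1+q^2)x^2}(1+q^2)^2\mu\,(1+o(1))$. Here $\limsup|\mu|\le1$, and $\mu\to1$ for $\gamma_N$, again by Lemma \ref{lem:bounds}. Hence, uniformly in $0<t\le t_1$,
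\begin{equation}\label{eq:Ubd}
|U|+t|U'|\le C,\qquad|U|\le(1+q^2)^{3/2}+o(1),
\end{equation}
and $U=(1+q^2)^{3/2}+o(1)$ for $\gamma_N$. This step does not involve $s$, and taking $t=1$ proves the last sentence of the lemma.

\emph{Step 2: frequencies above $t_1$.} Let $t_*=\sqrt{2j}$ and $V_j(t)=t^je^{-t^2/4}(2j/e)^{-j/2}$. The maximum of $V_j$ is $V_j(t_*)=1$, and $(\log V_j)''\le-1/2$. So $V_j(t)\le e^{-(t-t_*)^2/4}$. We have $\omega-t_*\ge s/\omega\ge\eta\sqrt N/2$, and hence $t_1-t_*\to\infty$. Also $\Gamma V_j(\omega)=\Gamma_0\omega^je^{-N}\ge\omega^{-s}$. It follows that $\Gamma\ge\omega^{-s}e^{\eta^2N/16}$.

The definition of $\lambda$ gives $|\lambda|,|\lambda'|\le2+t$. With $\|f\|_{H^1}^2=\|f\|_2^2+\|f'\|_2^2$, we obtain from \eqref{eq:transforms} that
\[
\|\hat\kappa\|_{H^1(t_1,\infty)}\le CN^2q_1^{-2N}\omega^{-s}=o(\Gamma).
\]

\emph{Step 3: the $L^1$ norm.} Write $\kappa=2\re A$, where $\hat A=\hat\kappa\,1\{t>0\}$. By \eqref{eq:U}, $\hat A=e^{i\alpha}\Gamma V_jU$ on $(0,t_1]$ for a real constant $\alpha$. As $j\ge1$, $\hat A$ is continuous at zero. Cauchy--Schwarz and Plancherel give $\|f\|_1\le C\|\hat f\|_{H^1}$ for any $f$.

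If $j$ is fixed, then $V_j$, $V_j'$ and $V_j/t$ are square integrable. So \eqref{eq:Ubd} and Step 2 give $\|A\|_1=O(\Gamma)$, which proves (ii).

Let $j\to\infty$ and put $x=t-t_*$. Then $V_j(t_*+x)\to e^{-x^2/2}$, and
\[
\frac{V_j(t)}t\le\sqrt{\frac e{2j}}\,V_{j-1}(t)\le\frac C{t_*}e^{-x^2/8},\qquad V_j'(t)=-x\,\frac{t+t_*}{2t}\,V_j(t).
\]
By \eqref{eq:Ubd}, $U(t_*+x)-U(t_*)\to0$ for each $x$. Dominated convergence and Step 2 show that $\hat A(t_*+x)/\Gamma-e^{i\alpha}U(t_*)e^{-x^2/2}\to0$ in $H^1(\mathbb R)$. Consequently
\[
A(u)/\Gamma-e^{i\alpha}U(t_*)e^{it_*u}\varphi(u)\to0\quad\text{in }L^1.
\]
At $t_*$ we have $q^2=j/(2N)$, and $t_0-t_*\to0$. Part (i) now follows from Step 1 and from \eqref{eq:osc} applied to multiples of $e^{it_*u}\varphi(u)$.
\end{proof}

\subsection*{A.5 The theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Iterated expectations give $E[\nu_iY_i]=E[\nu_ig(X_i,Z_i)]$. Condition on $Z_i=z$ and let $\xi=\nu_i/\sigma$. The function $f_z(x)=\sigma^{-s}f(r(z)+\sigma x,z)$ belongs to $\cF_s$. Since $\Lambda$ annihilates the polynomial part of $g$,
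\[
E\big[\sigma^{-2}\nu_ig(X_i,Z_i)-\partial_xg(X_i,Z_i)\mid Z_i=z\big]=\sigma^{s-1}\Lambda\big(\rho(z)f_z\big).
\]
This proves \eqref{eq:main}. Models with constant $Z_i$ show that the constant is the best possible. For $j\ge0$, replacing $\xi$ by $\sqrt{1-\epsilon^2}\,\xi+\epsilon G$ preserves $\cN_M$, and $\Lambda(f)$ converges as $\epsilon\downarrow0$. Smooth positive densities therefore suffice. For $j<0$ they are used in the proof of (a).

\emph{Part (a).} The function $f(x)=x^{2N-1}\sqrt{1+x^2}$ has bounded derivatives of every order $s\ge2N$, so a positive multiple lies in $\cF_s$. It satisfies $xf-f'\ge|x|^{2N+1}/2-C_N$. By Lemma \ref{lem:limit}, $\Lambda(f)\to\infty$ along $\pi_\epsilon$.

\emph{Part (c).} Every sequence with $M-s\to\infty$ has a subsequence on which $s$ is constant or tends to infinity. In the first case, Stirling's formula gives $\Psi\sim\omega^{1-s}\sim(2M)^{-(s-1)/2}$, and Lemma \ref{lem:fixed} applies. In the second, apply Lemma \ref{lem:large}(i) to nearly extremal laws for the upper bound and to $\gamma_N$ for the lower bound, and use \eqref{eq:cs}.

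\emph{Part (b), upper bound for $j=0$.} Here $N\ge2$. By Lemma \ref{lem:peano} it suffices to consider smooth $f\in\cF_{2N-1}$. All its divided differences of order $2N-1$ are at most $b=1/(2N-1)!$ in modulus. Let $q(x)=f[x_1,x_1,\dots,x_N,x_N,x]$. Then $f-P^2q$ is a polynomial of degree at most $2N-1\le M$, so
\[
\Lambda(f)=E\big[(xP^2q-2PP'q-P^2q')(\xi)\big].
\]
Applying the recursion for divided differences to the two extreme nodes gives $|q(x)|\le2b/\max(|x|,2x_N)$. Applying it twice, with the nodes $x_1$ and $x_N$, to $q'(x)=f[x_1,x_1,\dots,x_N,x_N,x,x]$ gives $|q'|\le b/x_N^2$. Now $x_N^2\ge N-1$, $E[P^2]=N!$ and $E[P'^2]=N\cdot N!$. Hence
\[
|\Lambda(f)|\le bN!\Big(2+2\sqrt{\frac N{N-1}}+\frac1{N-1}\Big)\le6\Psi.
\]

\emph{Part (b), conclusion.} If (b) failed, $B/\Psi$ would tend to $0$ or $\infty$ along some sequence. We may assume that $j\to\infty$, or that $j$ is constant and $N\to\infty$, or that $(M,s)$ is constant. Part (c) excludes the first case. In the second, $B=O(\Psi)$ by the previous paragraph or by Lemma \ref{lem:large}(ii). Since $\sin$ and $\cos$ lie in $\cF_s$, Lemmas \ref{lem:limit} and \ref{lem:large} also give $B\ge|\lambda(1)|/\sqrt2\ge c\Gamma_0$, with $\lambda$ computed under $\gamma_N$. This is of order $\Psi$. In the third case, $B<\infty$ by Lemma \ref{lem:peano}. Also $B>0$ by Lemma \ref{lem:limit}, because $T$, and hence $\lambda$, is not identically zero under $\gamma_N$.
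\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
In this proof, $\Lambda$ and $\kappa$ refer to $\gamma_N$. As in lower bounds for quadrature \citep[e.g.][]{kazashi}, we look for a function that vanishes at all nodes.

If $f\mapsto\sum_id_if(x_i)$, with $d\in\mathbb R^N$, annihilates polynomials of degree less than $s$, then Taylor's formula writes it as $\int\Delta f^{(s)}$ with $\Delta\in L^1$. These kernels $\Delta$ form a finite-dimensional space $\mathcal V$. Define
\[
B_*=\min_{\Delta\in\mathcal V}\|\kappa-\Delta\|_1.
\]
Every $f\in\cF_s$ that vanishes at the nodes satisfies $|\Lambda(f)|\le B_*$. Conversely, the Hahn--Banach theorem provides $f\in\cF_s$ with $\Lambda(f)=B_*$ and $f^{(s)}$ orthogonal to $\mathcal V$. Orthogonality means that $f$ agrees at the nodes with a polynomial of degree less than $s$. After subtracting this polynomial, $f$ vanishes at the nodes and $\int f'd\gamma_N=-B_*$.

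\emph{Part (a).} Give $\nu_i$ the law $\pi_\epsilon$ of Lemma \ref{lem:limit}. The APEs of the two models tend to $\mp B_*$. The total variation distance between their samples is at most $n\int\min(1,|f|)\,d\pi_\epsilon$, which tends to zero. For small $\epsilon$, the events that $\hat\theta$ is closer than $B_*-\eta$ to the one APE and to the other are disjoint. The two error probabilities therefore sum to at least $1-2\eta$.

\emph{The constants in (b).} For even $s$, Lemma \ref{lem:D} gives $c_s=|(2\pi)^{-1}\int_0^{2\pi}b_{s-1}\sgn(\sin x)\,dx|=\underline c_s$. For $s=3$ we have $\underline c_3=\pi^2/8>0.97c_3$. For $s\ge5$, combine $\underline c_s\ge(4/\pi)(1-3^{-s})$ with \eqref{eq:cs}. Both constants tend to $4/\pi$. As before, it remains to treat fixed $s$ and $s\to\infty$.

\emph{Fixed $s$.} The Euler spline
\[
\psi(x)=\frac4\pi\sum_{l\ge0}(-1)^{ls}\frac{\sin((2l+1)x)}{(2l+1)^{s+1}}
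\]
satisfies $|\psi^{(s)}|=1$ almost everywhere, $\psi(0)=0$ and $\psi'(0)=\underline c_s$. Take a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$. By \eqref{eq:lattice}, the function $f_0(x)=\omega^{-s}\chi(x)\psi(\omega x-\alpha_N)$ is $O(\omega^{-s-1})$ at every node.

Let $\chi_0$ be smooth and supported in $[-1,1]$, with $\chi_0(0)=1$. Put $f_1=f_0-\sum_if_0(x_i)\chi_0(\omega(x-x_i))$. The bumps have disjoint supports, since Sturm's theorem makes all gaps at least $\pi/\sqrt{N+1/2}$. So $f_1$ vanishes at the nodes, $\|f_1^{(s)}\|_\infty\le1+o(1)$, and $f_1'(x_i)=\omega^{1-s}(\underline c_s\chi(x_i)+o(1))$ uniformly in $i$. By Chebyshev's inequality, $B_*\ge\omega^{1-s}(\underline c_s(1-R^{-2})-o(1))$. Let $R\to\infty$ and use Lemma \ref{lem:fixed}.

\emph{Growing $s$.} We must show that $B_*\ge(4/\pi-o(1))\Psi$. If $s\ge N$, then $\mathcal V=\{0\}$ and Lemma \ref{lem:large}(i) applies. So let $s<N$, which implies $y_0^2\le s/2$. Let $\Delta$ attain the minimum, so that $\|\Delta\|_1\le2\|\kappa\|_1\le C\Psi$. We show that $\Delta$ has almost no component at the frequencies $t_0,2t_0,\dots$, and so cannot cancel the wave in \eqref{eq:profile}.

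Write $\sum_id_i/(z-x_i)=Q(z)/P(z)$ with a real polynomial $Q$. As in \eqref{eq:transforms},
\begin{equation}\label{eq:Q}
\Big|\frac{Q(z)}{P(z)}\Big|=s!\sqrt{\frac{2\pi}s}\;y^{-s}\,|k_y*\Delta(u)|,\qquad k_y(x)=\frac{\sqrt s}{y\sqrt{2\pi}}\Big(1-\frac{ix}y\Big)^{-s-1}.
\end{equation}
By rescaling and dominated convergence, $k_y(x)e^{-isx/y}$ is within $o(1)$ in $L^1$ of the $N(0,y^2/s)$ density, uniformly in $y$.

Put $y_1=1.1\,y_0$, and define
\[
J(y)=\int\big|Q(z)e^{-z^2/3}\big|\,du,\qquad\Theta(y)=s\log y+\tfrac12\log h(y)-\tfrac13y^2.
\]
For any measurable $b$ with $|b|\le1$, the function $w\mapsto\int Q(u+w)e^{-(u+w)^2/3}b(u)\,du$ is entire and bounded on $|\im w|\le y_1$. Since $Q$ is real, it is at most $J(y_1)$ on both boundary lines. The three-lines theorem thus gives $J(y)\le J(y_1)$ for $0<y\le y_1$.

Fix $R\ge1$ and an integer $l\ge1$, and let $y=y_0/l$. Eventually $e_{y_1}\le e_y\le2l/s\le1$. Lemma \ref{lem:bounds}(i)--(ii) then gives
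\[
|P(u+iy_1)|\,e^{-u^2/3}\le C\sqrt{\frac{N!}{h(y_1)}}\quad(u\in\mathbb R),\qquad|P(u+iy)|\ge c\sqrt{\frac{N!}{h(y)}}\quad(|u|\le2R).
\]
In the first bound we used that $|u|/y_1\le u^2$ outside $\Omega$. Inserting both bounds and \eqref{eq:Q} into $J(y)\le J(y_1)$ yields
\[
\int_{-2R}^{2R}|k_y*\Delta|\le C_R\,e^{\Theta(y)-\Theta(y_1)}\|\Delta\|_1.
\]
For $0<v\le y_1$ we have $v\tau(v)\le1.1s$ and $v^2\le1.21s/2$. So $v\Theta'(v)=s-v\tau(v)/2-2v^2/3\ge s/25$. Hence $e^{\Theta(y)-\Theta(y_1)}\le1.1^{-s/25}$, and the last integral is $o(\Psi)$.

Let $\chi$ equal one on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between. Integrate $k_y*\Delta$ against $\chi(u)e^{-ilt_0u}$, noting that $lt_0=s/y$. Smoothing with the $N(0,y^2/s)$ density changes $\chi$ by at most $1/R$. Therefore
\[
\Big|\int\Delta(u)\chi(u)e^{-ilt_0u}du\Big|\le\big(C/R+o(1)\big)\Psi.
\]
Finally, let $S$ be a Fej\'er mean of $\sgn(\cos x)$. It is a trigonometric polynomial with no constant term and $|S|\le1$. Test $\kappa-\Delta$ against $\chi(u)S(t_0u+\alpha)$. By \eqref{eq:profile} and the Riemann--Lebesgue lemma,
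\[
\liminf\frac{B_*}\Psi\ge\Big(\int\chi\varphi\Big)\frac1\pi\int_0^{2\pi}S(x)\cos x\,dx-\frac{C_S}R.
\]
Let $R\to\infty$, and then let the order of $S$ tend to infinity. The right side tends to $4/\pi$.
\end{proof}

\end{document}
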